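# One Snapshot Suffices: Sensitivity Sampling with Predictions for Every Loss and Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling is the standard way to build a coreset, but its probabilities depend on the whole dataset and are recomputed whenever the data change. Boldrin and Vandin asked whether they can be predicted from an earlier snapshot of the same source. They gave an answer for $k$-means, assuming bounded distances and snapshots that are large compared with the inverse of the optimal cost.

We show that the answer is yes for every family of nonnegative losses, every distribution and every snapshot size. Take any sensitivity sampler that achieves error $\varepsilon$ with $m$ points when it sees the data. Using one earlier snapshot, we turn it into a fixed rule that looks at one point at a time, keeps $O(m\log(m/\varepsilon\delta))$ points, and gives an $O(\varepsilon)$-coreset with probability $1-\delta$. The logarithm is necessary even when the distribution is known. The rule tolerates drift, with an optimal increase in size. We also prove that, apart from $O(m\log(m/\varepsilon\delta))$ recognizable points, two snapshots have nearly the same cost for every solution, with no moment assumptions. For $k$-means we obtain a rule that selects a coreset of optimal size, up to logarithms, in essentially linear time.

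## 1 Introduction

Clustering, regression and sparsification all deal with sums of nonnegative losses over a large dataset. A *coreset* is a small weighted subset that approximates such a sum for every candidate solution. Most constructions give each point a probability, sample accordingly, and weight each sampled point by the inverse of its probability [12,19].

The probabilities are upper bounds on the *sensitivities*, the largest share of the total loss that a point can carry. The best size bounds use more than the sensitivities themselves. They rely on scores designed for the problem, such as cluster statistics for $k$-means [2], Lewis weights for $\ell_p$ regression [9], and averages under a log-concave measure for sums of norms [16]. These scores are computed from the whole dataset before any point is sampled.

Often the same source produces a new dataset, or *snapshot*, every day. In the framework of algorithms with predictions [21], Boldrin and Vandin [4] proposed to take the scores from an earlier snapshot. They showed that good $k$-means centers for one i.i.d. snapshot remain good for the next, provided that distances are at most $1$ and the snapshots have about $k/\mathrm{OPT}$ points or more. Here $\mathrm{OPT}$ is the optimal expected cost per point. Their algorithm takes $\Theta(nkd)$ time on $n$ points in $\mathbb R^d$. They discuss drift informally and leave other clustering problems open.

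With heavy tails, good centers need not remain good, because one new point can dominate the cost. For general losses there are no centers to reuse. This suggests the following question.

*Question 1. For which losses and distributions can the sampling probabilities be learned from one earlier snapshot, and how much larger must the coreset then be?*

*Our Contributions.* They can always be learned, and the price is a logarithm of the coreset size. Suppose that a sampler with full access to the data needs $m$ points.

- One earlier snapshot gives a fixed function $p(x)$ such that keeping each new point $x$ with probability $p(x)$ yields a coreset of size $O(m\log(m/\varepsilon\delta))$. The sampler is a black box. The overhead does not depend on the snapshot size or on any range, moment or condition number (Theorem 1).
- If the density drifts by a factor of at most $\kappa$, the size grows by about $\kappa^2$. Both this factor and the logarithm are necessary for fixed rules (Theorem 2).
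- The earlier snapshot identifies a region that contains all but $O(m\log(m/\varepsilon\delta))$ points of each later snapshot, and on which later snapshots approximate one another (Theorem 3). Approximate solutions therefore carry over with a loss of $1+O(\varepsilon)$, once a comparable number of points is set aside.
- The rule can be made small (Theorem 4). For $k$-means it can be applied in time $O(nd+n\log(k/\varepsilon))$, plus a term that is polylogarithmic in $n$ (Theorem 5).

## 2 Preliminaries

Let $\mathcal F$ be a family of measurable functions $f:\mathcal X\to[0,\infty)$. We assume that it is countable, or that suprema over it can be taken over a countable subfamily, as in all our examples. For $k$-means, $\mathcal F$ consists of the functions $\mathrm{cost}(x,S)=\min_{c\in S}\|x-c\|^2$ with $|S|\le k$.

A dataset $Q=(x_i)$ is a finite list of points, and $f(Q)=\sum_i f(x_i)$. We write $Q+x$ for $Q$ with $x$ appended. With the convention $0/0=0$, define the seminorm
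$$\|v\|_Q=\sup_{f\in\mathcal F}\frac{|\sum_i v_if(x_i)|}{f(Q)}.$$
The *sensitivity* of point $i$ is $\sigma_Q(i)=\|e_i\|_Q$. It can only decrease when points are added.

To *sample with probabilities* $(p_i)$, toss independent coins $\xi_i\sim\mathrm{Bernoulli}(p_i)$ and give point $i$ the weight $\xi_i/p_i$. Put $\zeta_i=\xi_i/p_i-1$. The *error* of the sample is $\|\zeta\|_Q$, and the sample is an *$\varepsilon$-coreset* if its error is at most $\varepsilon$.

**Definition 1 (Sampler).** Let $\varepsilon\in(0,1]$. A vector $\pi$ of probabilities is *good* for $Q$ if

- (G1) $\pi_i\ge\min(1,\sigma_Q(i)/\varepsilon)$ for all $i$, and
- (G2) sampling with $\pi$ has expected error at most $\varepsilon$.

An *$\varepsilon$-sampler* is an algorithm that, on every dataset, returns a good vector with probability at least $3/4$. The *size* of its output is $\sum_i\pi_i$.

Condition (G1) says that the algorithm is a form of sensitivity sampling. We assume no continuity, monotonicity or stability. Without loss of generality, a sampler first shuffles its input. It also sets aside any point $\bot$ on which all losses vanish, and gives it probability $0$.

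**Definition 2 (Snapshots).** The *old snapshot* consists of $n$ i.i.d. points from an unknown distribution $\mathcal D$. The *new snapshot* $P=(X_1,\dots,X_n)$ is independent of it and i.i.d. from $\mathcal D'$. The *drift* is at most $\kappa\ge1$ if $\mathcal D/\kappa\le\mathcal D'\le\kappa\mathcal D$ as measures. A *rule* is a random function $p:\mathcal X\to[0,1]$ that is independent of $P$. It is applied by sampling $P$ with probabilities $p(X_i)$.

A sampler has *size $m$ on $\mathcal D$* if its expected size on $s$ i.i.d. points from $\mathcal D$ is at most $m$ for every $s\le n$. A worst-case bound is a special case. We always take $m\ge1$, and we assume that the bounds $m$ and $\kappa$ are known.

## 3 Related Work

The closest general idea is due to Cohen et al. [8]. They estimate the leverage score of a row by appending it to a uniform sample, and bound the sum of the estimates by exchangeability. We use the same estimate and the same size calculation, and Theorem 4 follows their idea of repeated halving. Their correctness proof rests on monotonicity: deleting rows can only increase a leverage score.

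Sensitivities are also monotone, but the general size bounds for them multiply the total sensitivity by a dimension [12,19]. For $k$-means this loses a polynomial factor. Better scores are often not monotone. Examples are those of [2] and Lewis weights for $p>2$, for which Woodruff and Yasuda [26] developed a dedicated online theory. We are not aware of an earlier reduction that covers arbitrary samplers.

Our rule averages over subsamples, as in bagging [5], which is known to stabilize arbitrary bounded algorithms [24]. Stability of coreset samplers has also been used to obtain regret bounds in random order [23].

The analysis in [4] builds on Ben-David's bounds for bounded distances [3]. Uniform guarantees for unbounded losses usually require moment conditions [1,18,22]. Carmel and Krauthgamer [6] obtain $k$-means coresets by uniform sampling under balance, separation and kurtosis assumptions. Setting aside a few points in place of such assumptions has been studied for quadratic forms [11] and, with constant-factor guarantees, for $k$-median [14].

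Fast $k$-means coresets can be computed without predictions by first clustering the current data [7,10]. Our fast rule borrows the one-dimensional projection of Charikar et al. [7]. What is new in Theorem 5 is that the rule is fixed before the data arrive and is valid for every distribution.

## 4 Sampling with Predicted Probabilities

To score a new point, we ask the sampler how it would treat that point inside small blocks of the old snapshot.

> **Algorithm 1.**
> **Input:** old and new snapshots; a sampler; a number $r$ of blocks; a rate $b$.
> **Output:** a weighted subset of the new snapshot.
>
> 1. *Training.* Cut disjoint blocks $B_1,\dots,B_r$ from the old snapshot, with independent $\mathrm{Bin}(n-1,b)$ sizes. Fix independent sampler coins for each block. If the old snapshot runs out, use the rule $p\equiv1$.
> 2. *Prediction.* Let $S_j(x)$ be the probability that the sampler gives to $x$ on input $B_j+x$. Define
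> $$p(x)=\min\Big(1,\ \frac4r\sum_{j=1}^rS_j(x)\Big).$$
> 3. *Sampling.* Keep each new point $x$ independently with probability $p(x)$, and give it weight $1/p(x)$.

*Comparison with Boldrin and Vandin [4].* Their algorithm predicts centers, and then computes cluster sizes and costs on the new snapshot before it samples. Algorithm 1 predicts the probabilities themselves. Each point can be kept or dropped where it is produced, with no information about the other new points.

### 4.1 Analysis

We state the results here and prove them in the appendices.

*Coreset Size.* Our main result holds for every $\mathcal F$, $\mathcal D$ and $n$, with absolute constants.

**Theorem 1.** *Suppose that an $\varepsilon$-sampler has size $m$ on $\mathcal D$ and that the drift is at most $\kappa$. Let $\delta\in(0,1)$, and run Algorithm 1 with $r=\lceil C\log(2\kappa m/\varepsilon\delta)\rceil$ and $b=1/(4\kappa r)$, where $C$ is a large constant. The output has expected size*
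$$O\Big(\kappa^2m\log\frac{2\kappa m}{\varepsilon\delta}\Big),$$
*and with probability at least $1-\delta$ it is an $O(\kappa^2\varepsilon)$-coreset of the new snapshot.*

The predicted probabilities need not dominate those that the sampler would choose on the new snapshot, so the usual argument for overestimates is unavailable. Instead we cover the new snapshot by random blocks. In each block we retain the points whose score there is at most their median score. Almost every point is retained in a constant fraction of its blocks. The sampling error is then an average of errors that the sampler controls.

The size bound is optimal whenever $\kappa$ and $1/\varepsilon$ are polynomial in $m/\delta$.

**Theorem 2.** *Let $\mathcal F=\{x\mapsto\langle v,x\rangle^2\}$ on $\mathbb R^k$, and let $\kappa\ge1$, $\varepsilon\in(0,1]$ and $0<\delta\le1/300$. For all large $n$ there are a distribution $\mathcal D$ and an $\varepsilon$-sampler of size $k+1$ on $\mathcal D$ with the following property. Suppose that a rule, which may depend on $\mathcal D$, gives a $\frac12$-coreset with probability $1-\delta$ for every $\mathcal D'$ of drift at most $\kappa$. Then its expected size is $\Omega(\kappa^2k\log(k/\delta))$ for some such $\mathcal D'$.*

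*Costs in a Sequence of Snapshots.* Without drift, most of a new snapshot need not be sampled at all.

**Theorem 3.** *Suppose that an $\varepsilon$-sampler has size $m$ on $\mathcal D$, where $\varepsilon$ is at most a small absolute constant. From one snapshot one can construct a set $L\subseteq\mathcal X$ with the following properties. A later snapshot from $\mathcal D$ has $O(m\log(2m/\varepsilon\delta))$ points outside $L$ in expectation. For two independent later snapshots $P,P'$ from $\mathcal D$, with probability at least $1-\delta$,*
$$|f(P\cap L)-f(P'\cap L)|\le O(\varepsilon)\,f(P)\qquad\text{for all }f\in\mathcal F.$$

Thus a coreset of $P'\cap L$ can be computed once. Together with the few points of $P\setminus L$, it approximates every cost on $P$. The example of Theorem 2 shows that the logarithm is needed here too. The next corollary is a counterpart of [4, Theorem 3] with no assumption on the distribution.

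**Corollary 1.** *Suppose in addition that the sampler has size at most $m$ on every dataset. One snapshot gives sets $L'\subseteq L$, with $O(m\log(2m/\varepsilon\delta))$ points of a later snapshot expected outside $L'$, such that the following holds with probability $1-\delta$. For every $\alpha\geq1$, every $\alpha$-approximate solution $g\in\mathcal F$ for $P'\cap L$ satisfies*
$$g(P\cap L')\le(1+O(\varepsilon))\,\alpha\inf_{f\in\mathcal F}f(P).$$

*Large Drift.* If the rule may be retrained while the new snapshot arrives, drift costs only a logarithm. We allow $\kappa=\infty$, which means that the old snapshot is useless.

**Corollary 2.** *Suppose that for every $\varepsilon$ there is an $\varepsilon$-sampler of size at most $m=M\varepsilon^{-c}$ on every dataset, where $c$ is a constant. Let $\ell=\log_2(2\min(\kappa,n))$. There is an algorithm that decides on arrival whether each point enters the coreset, and outputs an $O(\varepsilon)$-coreset with probability $1-\delta$. Its expected size is $O(\ell m\log(2\ell m/\varepsilon\delta))$.*

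*Space and Time Complexity.* Algorithm 1 stores a fraction of the old snapshot. Several rules applied in succession need much less. We treat a weighted point $(x,w)$ as a point with losses $wf(x)$.

**Theorem 4.** *Let $\kappa=O(1)$. Suppose that for every $\varepsilon$ there is an $\varepsilon$-sampler of size at most $m(\varepsilon)$ on every weighted dataset, and put $\lambda=\log(2n/\varepsilon\delta)$. The guarantees of Theorem 1, with $m=m(\varepsilon)$, are achieved by a rule that stores $O(\lambda^2)$ blocks and is evaluated by one sampler call per block. The blocks contain $O(\lambda^2\,m(\varepsilon/\log_22n))$ weighted points in total, in expectation.*

In general the evaluation time depends on the sampler. For $k$-means almost all sampler calls can be avoided.

**Theorem 5.** *Let $\kappa=O(1)$. For every distribution on $\mathbb R^d$ and every $n$, a rule with the following property can be computed from the old snapshot in polynomial time. With probability at least $0.9$, it selects a $k$-means $\varepsilon$-coreset of the new snapshot of size $\tilde O(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}))$, in time*
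$$O(nd+n\log(2k/\varepsilon))+\mathrm{poly}(k,d,1/\varepsilon,\log n).$$

Here $\tilde O$ hides logarithms of $k$ and $1/\varepsilon$ only. The size matches the worst-case lower bound of [15] up to such factors.

## 5 Conclusion

One earlier snapshot can replace access to the current data in any sensitivity sampler, at the cost of one necessary logarithm. The lower bound uses a distribution on which the sampler does better than its worst case. We do not know whether the logarithm can be removed when $m$ is the worst-case size over all weighted datasets. We have not evaluated the rules experimentally.

## A Facts and Properties

**Fact 1** (Talagrand; see [20, Theorem 6.21]). There is an absolute constant $K$ with the following property. Let $Y_i$ be independent centered random vectors in a finite-dimensional seminormed space, with $\|Y_i\|\le\varepsilon$ and $\mathbb E\|\sum Y_i\|\le\varepsilon$. Then $\mathbb E\exp(\|\sum Y_i\|/K\varepsilon)\le2$.

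**Fact 2** (Finner [13]). Let $Y_1,\dots,Y_n$ be independent. For $I\subseteq[n]$, let $F_I\ge0$ be a function of $(Y_i)_{i\in I}$. If $w_I\ge0$ and $\sum_{I\ni i}w_I\le1$ for every $i$, then $\mathbb E\prod_IF_I^{w_I}\le\prod_I(\mathbb EF_I)^{w_I}$.

We use Fact 2 in the following form. Let $I$ be an independent random set with $\Pr[i\in I]\le1/\rho$ for all $i$, and let $g_I$ depend only on $(Y_i)_{i\in I}$. Taking $F_I=e^{g_I}$ and $w_I=\rho\Pr[I]$, and then applying the AM–GM inequality, gives
$$\mathbb E\exp(\rho\,\mathbb E_Ig_I)\le\big(\mathbb E_I\,\mathbb E\,e^{g_I}\big)^\rho.\tag{1}$$

**Lemma 1.** *Increasing positive sampling probabilities does not increase the expected error. Moreover, let $\pi$ be good for $Q$, let $\gamma_i\in[0,1]$, and sample with probabilities $p_i$ such that $p_i\ge\pi_i$ whenever $\gamma_i>0$. Then $\|\gamma_i\zeta_ie_i\|_Q\le\varepsilon$ for all $i$, and $Z=\|\sum_i\gamma_i\zeta_ie_i\|_Q$ satisfies $\mathbb Ee^{Z/K\varepsilon}\le2$.*

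*Proof.* Points of sensitivity zero do not affect the seminorm, so we ignore them. If $p\ge\pi>0$, multiply each coin $\xi_i$ by an independent $\mathrm{Bernoulli}(\pi_i/p_i)$ to get a coin $\xi_i'$ for $\pi$. Then $\mathbb E[\xi_i'/\pi_i\mid\xi]=\xi_i/p_i$, and Jensen's inequality gives the first claim.

Suppose that $\gamma_i>0$. If $p_i=1$, then $\zeta_i=0$. Otherwise (G1) gives $\sigma_Q(i)\le\varepsilon p_i$, and $|\zeta_i|\le1/p_i$. This bounds each summand.

The function $\gamma\mapsto\mathbb EZ$ is convex. To bound it, we may therefore round each positive $\gamma_i$ to $0$ or $1$. Then $Z$ is the error of sampling with $p_i$ where $\gamma_i=1$, and with probability $1$ elsewhere. The first claim and (G2) give $\mathbb EZ\le\varepsilon$, and Fact 1 finishes the proof. ∎

*Supply of Blocks.* In the analysis we extend the old snapshot to an infinite i.i.d. sequence and cut blocks consecutively, so that they are independent. In each construction the total length of the blocks is a sum of independent binomial or Poisson variables, with mean at most $n/2$. By the Chernoff bound it exceeds $n$ with probability at most $e^{-n/6}$. In that case the actual algorithm takes $p\equiv1$, or $L=L'=\emptyset$. This causes no error and adds at most $ne^{-n/6}<3$ to the expected size.

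## B Analysis: Coreset-Size Bound

All our upper bounds follow from one statement.

**Proposition 1.** *Let $r\ge2$ and $0<b\le1/(\kappa r)$. Suppose that an $\varepsilon$-sampler has expected size at most $m$ on $\mathrm{Bin}(n,b)$ i.i.d. points from $\mathcal D$. Let $p$ be the rule of Algorithm 1, built from $r$ independent blocks.*

*(a) We have $n\,\mathbb E\int p\,d\mathcal D\le4m/b$.*

*(b) Sample $P$ with any probabilities $p_i\ge p(X_i)$ that are chosen before the coins are tossed. The error is at most $C_0\kappa^2\varepsilon$, for an absolute constant $C_0$, except with probability*
$$\eta=\frac{6\kappa m}{b\varepsilon}\,e^{-r/64}.$$

Let $S(x)$ have the common law of the $S_j(x)$. Let $\tau(x)$ be its smallest median, and put $s(x)=\mathbb E\,\sigma_{B_1+x}(x)$.

*Proof of (a).* Keep each of $n$ i.i.d. points from $\mathcal D$ with probability $b$, and run the sampler on the kept points. Given that a particular point is kept, the others form a block. The expected size is therefore
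$$nb\int\mathbb ES(x)\,d\mathcal D(x)\le m.\tag{2}$$
Since $\mathbb Ep(x)\le4\,\mathbb ES(x)$, part (a) follows. ∎

By (G1), $\mathbb ES(x)\ge\frac34s(x)$. Hence
$$\Sigma:=n\int s\,d\mathcal D'\le\frac{4\kappa m}{3b}.\tag{3}$$

### B.1 Covering the New Snapshot by Blocks

Let $\beta=b\cdot d\mathcal D/d\mathcal D'$, so that $b/\kappa\le\beta\le\kappa b\le1/r$. Given $P$, let $B\subseteq[n]$ contain each $i$ independently with probability $\beta_i=\beta(X_i)$. We identify $B$ with the corresponding sub-dataset. We have $\beta\,d\mathcal D'=b\,d\mathcal D$. So, given only that $X_i=x$ and $i\in B$, the dataset $B$ is distributed as $B_1+x$ up to order.

Run the sampler on $B$ with fresh coins, and call its output $\pi$. Define
$$T=\{i\in B:\pi_i\le\tau(X_i)\}\ \text{ if $\pi$ is good for $B$},\qquad T=\emptyset\ \text{ otherwise}.$$
Write $\mathbb E_B$ for the expectation over $B$ and these coins, with everything else fixed. Write $\mathbb E^i$ for the same expectation conditioned on $i\in B$. Put $q_i=\mathbb E^i\mathbf 1[i\in T]$, and define the exceptional set
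$$U=\{i:\ q_i<1/8\ \text{ or }\ p(X_i)<\tau(X_i)\}.$$
It depends only on $P$ and the rule.

**Lemma 2.** *We have $\mathbb E\sum_i\sigma_P(i)\le\Sigma$ and $\mathbb E\sum_{i\in U}\sigma_P(i)\le\sqrt2\,e^{-r/64}\,\Sigma$.*

*Proof.* Fix $i$, and condition throughout on $X_i=x$. We may assume that some loss is positive at $x$.

Generate $B\setminus\{i\}$ in two steps. First put each $l\ne i$ in a set $I$ with probability $\kappa b$. Then keep $l\in I$ with probability $\beta_l/(\kappa b)$. Let $g$ be a function of the dataset $B$ and the sampler's coins. Then $g_I=\mathbb E^i[g\mid I]$ depends only on $(X_l)_{l\in I}$. By (1) and Jensen's inequality,
$$\mathbb E\exp(\rho\,\mathbb E^ig)\le\big(\mathbb E\,\mathbb E^ie^g\big)^\rho\qquad\text{for }\rho\in\{2,r\}.\tag{4}$$

First take $g=\ln\sigma_B(i)$ and $\rho=2$. Since $\sigma_P(i)\le\sigma_B(i)$, we get
$$\mathbb E\,\sigma_P(i)^2\le s(x)^2.\tag{5}$$

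Next take $g=-\frac12\mathbf 1[i\in T]$ and $\rho=r$. We have $\Pr[S(x)\le\tau(x)]\ge1/2$, and the sampler fails with probability at most $1/4$. Thus $\mathbb Eq_i\ge1/4$. Markov's inequality and (4) give
$$\Pr[q_i<1/8]\le e^{r/16}\Big(1-\frac{1-e^{-1/2}}4\Big)^r\le e^{-r/32}.$$

Finally, $p(x)<\tau(x)$ implies that fewer than $r/4$ of the independent values $S_j(x)$ reach $\tau(x)$. By Hoeffding's inequality this has probability at most $e^{-r/8}$. Altogether $\Pr[i\in U]\le2e^{-r/32}$.

By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\sigma_P(i)\le s(x),\qquad\mathbb E\big[\sigma_P(i)\mathbf 1[i\in U]\big]\le\sqrt2\,e^{-r/64}s(x).$$
Now integrate over $x$ and sum over $i$. ∎

### B.2 Bounding the Error

**Lemma 3.** *Fix $P$, the rule and the $p_i$, and let $G=[n]\setminus U$. Then $\|\zeta\mathbf 1_G\|_P\le8(2K+1)\kappa^2\varepsilon$, except with probability at most $(2/e)^r\sum_l\sigma_P(l)$ over the coins $\xi$.*

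*Proof.* Put $\gamma_i=b/(8\kappa\beta_iq_i)\in(0,1]$ for $i\in G$, and $\gamma_i=0$ for $i\in U$. Define
$$Z=\Big\|\sum_{i\in T}\gamma_i\zeta_ie_i\Big\|_B.$$
We have $\mathbb E_B\mathbf 1[i\in T]=\beta_iq_i$. So for every $f$ and every outcome of $\xi$,
$$\Big|\sum_{i\in G}\zeta_if(X_i)\Big|=\frac{8\kappa}b\,\Big|\mathbb E_B\sum_{i\in T}\gamma_i\zeta_if(X_i)\Big|\le\frac{8\kappa}b\,\mathbb E_B[Zf(B)]\le8\kappa^2\sum_lf(X_l)\,\mathbb E^lZ.\tag{6}$$
The last step uses $\mathbb E_B[Zf(B)]=\sum_lf(X_l)\beta_l\,\mathbb E^lZ$.

For $i\in T\cap G$ we have $p_i\ge p(X_i)\ge\tau(X_i)\ge\pi_i$, and $\pi$ is good for $B$ whenever $T\ne\emptyset$. So Lemma 1 applies to each fixed pair $(B,\pi)$ with $T\neq\emptyset$, and $Z=0$ for the other pairs. Let $Z_l$ be defined like $Z$, with summand $l$ omitted. Then
$$Z\le Z_l+\varepsilon,\qquad\mathbb E_\xi\,e^{Z_l/K\varepsilon}\le2.$$

Put $y_l=\mathbb E^lZ_l/K\varepsilon$. Apply (1) to the independent coins $\xi_i$, with $I=B\setminus\{l\}$, $g_I=\mathbb E^l[Z_l\mid B]/K\varepsilon$ and $\rho=r$. Each index lies in $I$ with probability at most $1/r$, and $\mathbb E_\xi e^{g_I}\le2$ by Jensen's inequality. Therefore $\mathbb E_\xi e^{ry_l}\le2^r$, and
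$$\mathbb E_\xi(y_l-1)_+\le\mathbb E_\xi e^{r(y_l-1)}\le(2/e)^r.$$

Substitute $\mathbb E^lZ\le\varepsilon(1+K+K(y_l-1)_+)$ into (6) and divide by $f(P)$. This gives
$$\|\zeta\mathbf 1_G\|_P\le8\kappa^2\varepsilon\Big(1+K+K\sum_l\sigma_P(l)(y_l-1)_+\Big).$$
By Markov's inequality, the last sum exceeds $1$ with at most the stated probability. ∎

*Proof of Proposition 1(b).* Given $P$, the rule and the $p_i$, we have $\mathbb E_\xi|\zeta_i|\le2$. Lemma 2 thus gives $\mathbb E\|\zeta\mathbf 1_U\|_P\le2\sqrt2\,e^{-r/64}\Sigma$. So $\|\zeta\mathbf 1_U\|_P\le\varepsilon$, except with probability $2\sqrt2\,e^{-r/64}\Sigma/\varepsilon$.

By Lemmas 2 and 3, the bound on $\|\zeta\mathbf 1_G\|_P$ fails with probability at most $(2/e)^r\Sigma$. By (3), the two failure probabilities sum to at most $\eta$. We may take $C_0=16K+9$. ∎

*Proof of Theorem 1.* The blocks have expected total length at most $n/4$. By Proposition 1(a) and $\mathcal D'\le\kappa\mathcal D$, the expected size is at most $16\kappa^2rm+3$. For large $C$ we have $\eta=24\kappa^2rme^{-r/64}/\varepsilon\le\delta$. ∎

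*Proof of Corollary 2.* Sample the first $\lfloor n/\kappa^{3+2c}\rfloor$ points with the rule of Theorem 1, at accuracy $\varepsilon/\kappa^2$ and failure probability $\delta/2$. If this number is zero, keep the first point instead. This step keeps $O(m\log(2m/\varepsilon\delta))$ points in expectation. By Proposition 1(b), with $p_i=1$ on all later points, its error is $O(\varepsilon)f(P)$ for all $f$.

Cut the remaining points into $O(\ell)$ segments, each no longer than the prefix before it. Apply Theorem 1 without drift to each segment, using earlier new points as the old snapshot and failure probability $\delta/O(\ell)$. The error on each segment is relative to the cost of that segment. These errors therefore add up to $O(\varepsilon)f(P)$. ∎

## C Analysis: Lower Bound

*Proof of Theorem 2.* Let $R=1+4k/(\varepsilon\delta)$. Let $\mathcal D$ be the law of $R^{u/2}e_j$, where the axis $j$ is uniform in $[k]$ and the level $u$ is independent and uniform in $[0,n^4]$. Call a dataset of such points *spread* if any two levels on the same axis differ by at least $1$. Under drift $\kappa$, a snapshot fails to be spread with probability at most $\kappa^2/n^2$.

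For points on the axes, the sensitivity of a point is its share of the sum of the values $R^u$ on its axis. Call the highest point on an axis its *leader*. In a spread dataset, the other points have total sensitivity at most $k/(R-1)=\varepsilon\delta/4$.

*The Sampler.* On a spread dataset, give leaders probability $1$ and all other points probability $\sigma/\varepsilon$. On any other dataset, give every point probability $1$. Condition (G1) holds, and the expected error is at most $2\cdot\varepsilon\delta/4$. The size on $\mathcal D$ is at most $k+\delta/4+1/n\le k+1$.

*Leaders Must Be Kept.* Apply any rule to a spread snapshot. The sensitivities of the non-leaders, multiplied by their weights, have expected sum at most $\delta/4$. So this sum is below $1/2$ with probability at least $1-\delta/2$. In that case, dropping a leader gives error above $1/2$. For large $n$, a rule as in the theorem therefore keeps all leaders with probability at least $1-2\delta$.

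*The Cost of Keeping Them.* Let $t=\ln(k/(100\delta))>1$. Let $H_j$ be the top segment of axis $j$ with $\mathcal D(H_j)=\kappa t/n$, and let $H=\bigcup_jH_j$. Define $\mathcal D^\pm$ by multiplying $\mathcal D$ by $\kappa^{\pm1}$ on $H$ and rescaling it outside $H$. Both have drift at most $\kappa$ once $\mathcal D(H)\le1/(\kappa+1)$.

By Markov's inequality, with probability at least $1/2$ the function $p$ is one that drops a leader under $\mathcal D^-$ with probability at most $4\delta$. Fix such a $p$, and suppose that its mean on $H$ is below $1/4$. Then its mean is at most $1/2$ on at least $k/2$ of the segments.

Under $\mathcal D^-$, the numbers of points in the segments converge in total variation to independent $\mathrm{Poisson}(t)$ variables. Given these numbers, the points are independent and uniform in their segments. A point that is alone in its segment is a leader. So, uniformly in $p$, a leader is dropped with probability at least
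$$1-\exp(-kte^{-t}/4)-o(1)\ge1-e^{-25\delta}-o(1)>4\delta.$$
This is a contradiction. Hence $p$ has mean at least $1/4$ on $H$ with probability at least $1/2$. Its expected size under $\mathcal D^+$ is at least $\kappa^2kt/8$. ∎

The same example applies to Theorem 3. Suppose that $P\cup P'$ is spread and that a leader $x$ of $P$ lies in $L$. For the loss $f$ of its axis, $f(P'\cap L)$ is either at least $Rf(x)$ or at most $f(x)/(R-1)$. In both cases the error exceeds $f(P)/2$. So the indicator of $\mathcal X\setminus L$ must keep all leaders, and the bound above applies with $\kappa=1$.

## D Analysis: Costs in a Sequence of Snapshots

*Proof of Theorem 3.* Take $r=\lceil C\log(2m/\varepsilon\delta)\rceil$ and $b=1/(4r)$. Build $p$ from blocks of independent $\mathrm{Poisson}(bn)$ sizes, and put $L=\{x:p(x)\le1/2\}$.

*Poisson Snapshots.* First let $P$ and $P'$ have independent $\mathrm{Poisson}(n)$ sizes. Proposition 1 holds in this setting, with $\kappa=1$ and with $m+1$ in place of $m$. To see this, apply it to $n'$ points from $\frac n{n'}\mathcal D+(1-\frac n{n'})\delta_\bot$, and let $n'\to\infty$. After the points $\bot$ are deleted, the blocks and the snapshot converge in total variation. Inputs with more than $n$ real points add at most $bne^{-n/6}\le1$ to the expected size of the sampler.

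By part (a), the expected number of points outside $L$ is at most $8(m+1)/b$. This holds for Poisson and fixed sizes alike.

Let $W=P\cap L$, $W'=P'\cap L$ and $H=P\setminus L$. Given the rule, these are independent Poisson processes, and both $W\cup H$ and $W'\cup H$ are Poisson snapshots. Apply part (b) to each of these two snapshots, with probability $1/2$ on $L$ and $1$ elsewhere. On $L$, the variables $\zeta_x$ are then independent uniform signs. With probability at least $1-2\eta$,
$$\Big|\sum_{x\in W\cup W'}\zeta_xf(x)\Big|\le C_0\varepsilon\big(f(W\cup W')+2f(H)\big)\quad\text{for all }f.$$

The positive points, the negative points and $H$ have the same joint law as $(W,W',H)$. So, with the same probability, for all $f$,
$$|f(W)-f(W')|\le C_0\varepsilon\big(f(W)+f(W')+2f(H)\big)\le C_0\varepsilon\big(2f(P)+|f(W)-f(W')|\big).$$
Assume that $\theta:=4C_0\varepsilon\le1$. Rearranging gives $|f(W)-f(W')|\le\theta f(P)$.

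*Fixed Sizes.* Condition on $L$. Realize $W$, $W'$ and $H$ as prefixes of three independent i.i.d. sequences, with lengths independent of the sequences. The last inequality fails only if some $f$ satisfies
$$f(W')>(1+\theta)f(W)+\theta f(H)\qquad\text{or}\qquad f(W')<(1-\theta)f(W)-\theta f(H).$$
Each of these two events is monotone in each of the three lengths.

For fixed sizes, each length $N$ is binomial with $n$ trials. In the Poisson model the three lengths $\tilde N$ are independent, and each is binomial with a $\mathrm{Poisson}(n)$ number of trials. Since $n$ is a median of $\mathrm{Poisson}(n)$, for every $t$ we have
$$\Pr[\tilde N\ge t]\ge\tfrac12\Pr[N\ge t],\qquad\Pr[\tilde N\le t]\ge\tfrac12\Pr[N\le t].$$

Let $a=\delta/12$. Except with probability $6a$, each binomial length takes a value at which both of its tails are at least $a$. Fix three such values and one of the two events. With probability at least $(a/2)^3$, all three Poisson lengths lie on the sides of these values that preserve the event. Averaging over $L$, the failure probability for fixed sizes is at most $6a+2(2/a)^3\cdot2\eta$. This is at most $\delta$ when $C$ is large. ∎

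*Proof of Corollary 1.* Construct $L$ as above. Repeat the construction with fresh blocks, after replacing all points outside $L$ by $\bot$, to obtain $L'\subseteq L$. Use failure probability $\delta/2$ each time. Apply the second guarantee with the roles of $P$ and $P'$ exchanged, and then the first. For every $f$,
$$g(P\cap L')\le(1+\theta)\,g(P'\cap L)\le(1+\theta)\,\alpha f(P'\cap L)\le(1+\theta)^2\alpha f(P).\qquad∎$$

## E Analysis: Space and Time Complexity

### E.1 Composing Rules

A rule $p$ maps a point $x$ at random to $(x,1/p(x))$ or to $\bot$. Such a map preserves inequalities between measures, so it does not increase the drift. Given $p$, the filtered new snapshot is i.i.d. from the image of $\mathcal D'$. Fresh blocks, filtered with fresh coins, are blocks for the image of $\mathcal D$. Proposition 1 therefore applies to a second rule $p'$ trained on the filtered blocks.

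The two stages together form the rule $x\mapsto p(x)\,p'(x,1/p(x))$. If their errors are $e$ and $e'$, the combined error is at most $(1+e)(1+e')-1$.

*Proof of Theorem 4.* We may assume that $m(\varepsilon)\le n$. Put
$$\varepsilon_1=\varepsilon/\log_22n,\qquad m_1=m(\varepsilon_1),\qquad r=\lceil C\lambda\rceil,\qquad b_t=8m_12^t/n.$$
Let $J\geq0$ be the least integer with $b_J>1/(8\kappa r)$, so that $J\le\log_2n$. For $t=0,\dots,J-1$, add a stage with accuracy $\varepsilon_1$ and $r$ blocks of rate $b_t$.

By Proposition 1(a), at most $4m_1/b_t=n2^{-t-1}$ points of a snapshot from $\mathcal D$ survive stage $t$ in expectation. So each filtered block of stage $t$ has expected size at most $b_tn2^{-t}=8m_1$. At most $n2^{-J}<64\kappa rm_1$ points are expected to survive all these stages.

Each stage fails with probability $O(ne^{-r/64}/\varepsilon_1)$, and these probabilities sum to at most $\delta/2$. Otherwise the combined error is at most $(1+C_0\kappa^2\varepsilon_1)^J-1=O(\varepsilon)$.

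Finish with the rule of Theorem 1, at accuracy $\varepsilon$ and failure probability $\delta/2$. This stage determines the output size, and its filtered blocks hold $O(rm_1)$ points in expectation. All blocks together consume at most $\sum_{t<J}rb_tn+n/4\le n/2$ old points in expectation. ∎

### E.2 Two Samplers for $k$-Means

**Lemma 4.** *Suppose that $N$ i.i.d. draws from a positive distribution $\mu$ on $Q$, with weights $1/(N\mu_i)$, have expected error at most $\varepsilon$. Then sampling with probabilities $\min(1,N\mu_i)$ has expected error at most $2\varepsilon+N^{-1/2}$.*

*Proof.* For draws $i_1,i_2,\dots$, let $V_j=\sum_{l\le j}\big(e_{i_l}/(N\mu_{i_l})-\mathbf 1/N\big)$. The summands are i.i.d. and centered, so $\mathbb E\|V_j\|_Q$ is nondecreasing and subadditive in $j$. It is therefore at most $\lceil j/N\rceil\varepsilon$. With $J\sim\mathrm{Poisson}(N)$ draws, the error vector is $V_J+(J/N-1)\mathbf 1$, and its expected norm is at most $2\varepsilon+N^{-1/2}$.

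The numbers of draws of the different points are now independent Poisson variables. Given which of them are positive, a drawn point has mean weight $1/(1-e^{-N\mu_i})$. By Jensen's inequality, the bound holds for the probabilities $1-e^{-N\mu_i}$. By Lemma 1, it holds for $\min(1,N\mu_i)$. ∎

*A Coarse Sampler.* The total sensitivity $\mathfrak S$ of a nonempty $k$-means instance lies between $1$ and $O(k)$ [19]. The functions
$$i\mapsto\frac{\mathrm{cost}(x_i,S)}{\sigma_Q(i)\,\mathrm{cost}(Q,S)}$$
take values in $[0,1]$. The condition that such a function exceeds $t$ is an intersection of $k$ halfspaces in the variables $(x_i,\|x_i\|^2,t\sigma_Q(i))$. So their subgraphs have VC dimension $V=O(kd\log2k)$.

For $[0,1]$-valued classes of this kind, the expected uniform deviation of a mean of $N$ samples is $O(\sqrt{V/N})$ [25, Theorems 2.6.7 and 2.14.1]. Hence $N$ draws from $\sigma_Q/\mathfrak S$ have expected error $O(k\sqrt{V/N})$. By Lemmas 4 and 1, the vector $\min(1,\Lambda\sigma_Q(i))$ is good for a suitable $\Lambda=\mathrm{poly}(k,d,1/\varepsilon)$. Its size is $O(k\Lambda)$.

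*An Optimal Sampler.* Let $A$ be a constant-factor $k$-means solution for $Q$. For $x$ in cluster $C$, put
$$\mu(x)=\frac14\Big(\frac1{k|C|}+\frac{\mathrm{cost}(x,A)}{k\,\mathrm{cost}(C,A)}+\frac{\mathrm{cost}(x,A)}{\mathrm{cost}(Q,A)}+\frac{\mathrm{cost}(C,A)}{|C|\,\mathrm{cost}(Q,A)}\Big).$$
Bansal et al. [2, Theorem 1 in the form of their Eq. (3)] show that $N=\tilde O(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}))$ draws from $\mu$ have expected error at most $\varepsilon$.

Let $a$ be the center of $C$. The triangle inequality gives, for all $x$ and $S$,
$$\mathrm{cost}(x,S)\le2\|x-a\|^2+\frac4{|C|}\big(\mathrm{cost}(C,A)+\mathrm{cost}(Q,S)\big).\tag{7}$$
Thus $\sigma_Q(x)=O(k\mu(x))$. By Lemma 4, after adjusting constants, $\min(1,N\mu)$ is good.

A point of integer weight $w$ is treated as $w$ copies, which multiplies both its $\mu$ and its sensitivity by $w$. Local search from a farthest-first start finds $A$ in time polynomial in the number of distinct points, in $d$, and in the logarithm of the total weight [17].

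### E.3 Fast Evaluation

Let $B$ be nonempty, and let $A$ be an $\alpha$-approximate $k$-means solution for $B$, with nonempty clusters $C_a$ and cost $\Phi$. Define
$$g(x)=\min\Big\{1,\ \min_{a\in A}\Big(\frac{\|x-a\|^2}\Phi+\frac1{|C_a|}\Big)\Big\},$$
where a positive number divided by $0$ is $\infty$.

**Lemma 5.** *For all $x$, we have $g(x)/(4k+5)\le\sigma_{B+x}(x)\le8\alpha\,g(x)$.*

*Proof.* The upper bound follows from (7) with $Q=B$, since $\Phi\le\alpha\,\mathrm{cost}(B,S)$.

For the lower bound, first let $\Phi>0$ and put $\rho^2=g(x)\Phi/2$. Every center within distance $\rho$ of $x$ has $|C_a|\le2/g(x)$. Move each such center radially to distance $\rho$ from $x$, and call the result $S$. Then $\mathrm{cost}(x,S)\ge\rho^2$, and
$$\mathrm{cost}(B,S)\le2\Phi+2\rho^2\cdot2k/g(x)=(2k+2)\Phi.$$
Hence $\sigma_{B+x}(x)\ge g(x)/(4k+5)$.

Now let $\Phi=0$. If $x\notin A$, then $S=A$ shows that the sensitivity is $1$. If $x=a\in A$, moving $a$ slightly shows that it is at least $1/(|C_a|+1)\geq g(x)/2$. ∎

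**Lemma 6.** *Let $\psi(x)=\sum_{j\le r}\sigma_{B_j+x}(x)$. From the blocks one can build, in expected polynomial time, a random function $u\ge\psi$ with $\mathbb Eu(x)\le\mathrm{poly}(kr)\,\psi(x)$ for all $x$. It can be evaluated in time $O(d+\log(2kr))$.*

*Proof.* An empty block contributes exactly $1$ to $\psi$, so assume that no block is empty. For each block, compute $A_j$, $\Phi_j$ and $g_j$ as above, with $\alpha=O(1)$. Let $\bar A=\bigcup_jA_j$ and $h=kr$.

Draw a standard Gaussian vector $v$ until $|\langle v,a-a'\rangle|\ge\|a-a'\|/h^2$ for all $a,a'\in\bar A$. By a union bound, each draw succeeds with probability at least $1/2$. In particular, $\mathbb E\langle v,y\rangle^2\le2\|y\|^2$ for every $y$.

Given $x$, let $\bar a\in\bar A$ minimize $|\langle v,x-a\rangle|$, and let $a^*\in\bar A$ be nearest to $x$. Then $\|\bar a-a^*\|\le2h^2|\langle v,x-a^*\rangle|$, so
$$\mathbb E\|x-\bar a\|^2\le18h^4\,\mathrm{cost}(x,\bar A).$$

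Put $t_j=\min(1,\|x-\bar a\|^2/\Phi_j)$. The last display gives $\mathbb Et_j\le18h^4g_j(x)$. The triangle inequality gives $g_j(x)\le2t_j+2g_j(\bar a)$ and $g_j(\bar a)\le2t_j+2g_j(x)$. By Lemma 5, the function
$$u(x)=16\alpha\sum_j\big(t_j+g_j(\bar a)\big)$$
satisfies both bounds.

To evaluate $u$, find $\bar a$ by binary search among the projected centers. The sum $\sum_jg_j(\bar a)$ is precomputed. The sum $\sum_jt_j$ is a piecewise linear function of $\|x-\bar a\|^2$ with at most $r$ breakpoints, so a second binary search evaluates it. ∎

*Proof of Theorem 5.* We compose two stages, each with failure probability $0.01$ and with accuracy a small constant multiple of $\varepsilon$.

For the first stage, take $r$ and $b$ from Theorem 1 for the coarse sampler, so that $r=O(\log(2kd/\varepsilon))$. Use the rule $\min(1,4\Lambda u(x)/r)$, rounded up to the reciprocal of an integer. Rounding at most doubles it. This rule dominates that of Algorithm 1, so Proposition 1(b) applies.

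The calculation in (2) gives $n\int\mathbb E\,\sigma_{B_1+x}(x)\,d\mathcal D=O(k/b)$. By Lemma 6, the expected number of surviving points is $\mathrm{poly}(k,d,1/\varepsilon)$. Their weights are integers. They are at most $n$, because very distant centers show that $\sigma_{B_j+x}(x)\ge1/n$. This stage takes time $O(nd+n\log(2k/\varepsilon))$.

For the second stage, apply Theorem 1 with the optimal sampler. The expected output size is $\tilde O(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}))$. The rule is evaluated only on survivors, and its filtered blocks have expected size $\mathrm{poly}(k,d,1/\varepsilon)$.

By Markov's inequality, with probability at least $0.97$, the number of survivors, the total size of these blocks and the output size are all within a constant factor of their bounds. The second stage then takes time $\mathrm{poly}(k,d,1/\varepsilon,\log n)$. A union bound completes the proof. ∎
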